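\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gup}{\overline{\gamma}_d}
\newcommand{\glo}{\underline{\gamma}_d}
\newcommand{\poly}{\mathsf{poly}}

\title{Optimal Rates under the Polyak--\L ojasiewicz Condition with Markovian Noise: A Phase Transition in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
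\maketitle

\begin{abstract}
We study the best achievable rate for minimizing a smooth P\L\ function on $\R^d$ when the gradient noise has a Markovian and a martingale difference component. Bounds for SGD multiply the basic rate $\sigma^2/(\mu k)$ by both the mixing time $\tmix$ and the condition number $\kappa$. We show that the optimal factor depends on the dimension. Up to logarithms, it is $\tmix$ for $d\le3$ and $\tmix+\kappa$ for $d\ge13$. A power of $\kappa$ is necessary if and only if $d\ge4$. The upper bounds hold with high probability, uniformly in time after a burn-in, under the ABC condition. The lower bounds hold for all randomized methods and use only bounded additive noise. They come from a recursive construction of nested valleys in a fixed dimension. As a consequence, the $\epsilon^{-4}$ lower bound for finding stationary points from stochastic gradients holds, up to logarithms, already in $\R^{13}$.
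\end{abstract}

\section{Introduction}
Consider minimizing an $L$-smooth function $f:\R^d\to\R$ from noisy estimates of its gradient. Write $f^\star=\inf f$, and suppose that $f$ satisfies the Polyak--\L ojasiewicz (P\L) condition
\begin{equation}\label{eq:pl}
\norm{\nabla f(x)}^2\ge2\mu\,(f(x)-f^\star),\qquad\forall x\in\R^d.
\end{equation}
Let $\kappa=L/\mu$. With independent noise of size $\sigma$, stochastic gradient descent (SGD) reaches suboptimality $O(\kappa\sigma^2/(\mu k))$ in $k$ steps \cite{karimi}. For strongly convex functions the optimal rate is $\sigma^2/(\mu k)$, so $\kappa$ is the apparent price of giving up convexity.

In token algorithms, in subsampling for privacy and in system identification, the samples follow a Markov chain. Kar et al.\ \cite{kar} proved a uniform-in-time high-probability bound for SGD in this setting. Written out, their bound contains a term of order
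\begin{equation}\label{eq:kar}
d\,\tmix^2\,\kappa\cdot\frac{\sigma^2\log(k/\delta)}{\mu k}.
\end{equation}
They asked whether the dependence on $\tmix$ can be made linear, and Sarkar et al.\ \cite{sarkar} showed that it can.

This leaves the factors $d$ and $\kappa$, and their interaction with $\tmix$. Two features of the result in \cite{kar} put it beyond the reach of the usual lower bounds: it is a statement about a given dimension, and its gradient samples are Lipschitz in $x$. The standard hard instances for nonconvex problems spend a new coordinate on every unit of difficulty, and they tailor the noise to the query. They do not exclude that $\kappa$ in \eqref{eq:kar} could be exchanged for a function of $d$. We determine when this exchange is possible.

\subsection{Our Contributions}
Up to logarithmic factors and for large $k$, we bound the optimal suboptimality above and below by expressions of the form $(\tmix+\kappa^\gamma)\sigma^2/(\mu k)$. The exponents are as follows.
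\begin{equation}\label{eq:table}
\begin{array}{l|cccc}
 & d\le3 & d=4 & 5\le d\le12 & d\ge13\\ \hline
\text{upper exponent }\gup & 0 & 1/2 & 1 & 1\\[2pt]
\text{lower exponent }\glo & 0 & 1/24 & \frac{(d-3)^2}{2d(d-1)} & 1
\end{array}
\end{equation}
\begin{itemize}
\item The full factor $\kappa$ is necessary in the fixed dimension $13$, even when the noise is i.i.d., bounded and independent of the query.
\item The condition number enters only through logarithms exactly when $d\le3$. In dimension four the exponent lies strictly between $0$ and $1$.
\item Our upper bounds hold in the noise model of \cite{kar}, with the mixing time added to the power of $\kappa$ instead of multiplying it. They settle the minimax rate in that model, up to logarithms, for $d\le3$ and for $d\ge13$.
\item Finding an $\epsilon$-stationary point of a smooth function on $\R^{13}$ with initial gap $\Delta$ requires $L\Delta\sigma^2/\epsilon^4$ stochastic gradients, up to logarithms.
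\end{itemize}
We do not determine the exact exponent for $4\le d\le12$.

\subsection{Related Works}
Lower bounds that are linear in the mixing time appear in \cite{duchi,beznosikov,sarkar}. Under P\L-type conditions, lower bounds are given in \cite{yue} for exact gradients and in \cite{masiha,ou} for independent noise. The $\epsilon^{-4}$ bound for stationary points is due to Arjevani et al.\ \cite{arjevani}. These nonconvex results are in the dimension-free model, where the dimension may grow with the parameters. We know of no earlier bound of this strength in a fixed dimension.

Stationary points in low dimension have been studied with exact oracles \cite{vavasis,bubeck,hollender}. Our method for $d\le4$ uses the trapping scheme of Bubeck and Mikulincer \cite{bubeck}, in the version with two parallel cuts due to Hollender and Zampetakis \cite{hollender}. That scheme needs function values, which we recover from noisy gradients. The link between such estimates and effective resistance is well known \cite{barooah}.

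To decorrelate the noise we combine an anchor point, as in SVRG \cite{svrg}, with random signs, as in \cite{granichin}. Prokhorov et al.\ \cite{prokhorov} obtained an additive dependence on the mixing time and the dimension for strongly convex zeroth-order problems.

Hiding a descending path is a classical way to prove lower bounds \cite{aldous,vavasis}, and our notion of visibility is analogous to the predictability profile of \cite{bpp}. The new ingredient is a nesting construction that keeps the path expensive to follow when the only obstacle is additive noise.

\subsection{Outline and Notation}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:outline} reduces them to four lemmas. Section~\ref{sec:apps} gives two applications, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

We write $\norm{\cdot}$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

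\section{Problem Formulation}\label{sec:setup}
At time $k=0,1,\ldots$, a \emph{method} selects a query $x_k$ using its earlier observations and fresh independent randomness. It then observes
\[
G_k=g(x_k,Z_k)+M_{k+1}.
\]
It sees neither $Z_k$ nor function values. After $k$ queries it reports a point $\hat x_k$, and we put $\Delta_k=f(\hat x_k)-f^\star$. Let $\mathcal F_k$ be generated by $(Z_j,M_j)_{j\le k}$ and by the randomness that the method has used to select $x_0,\ldots,x_k$. The assumptions below are those of \cite{kar}, stated for a general method.

\begin{assumption}\label{as:f}
The function $f$ satisfies \eqref{eq:pl}, and $\nabla f$ is $L$-Lipschitz, where $L\ge\mu>0$.
\end{assumption}

\begin{assumption}\label{as:mart}
For every $k$, $\E[M_{k+1}\mid\mathcal F_k]=0$.
\end{assumption}

\begin{assumption}\label{as:markov}
With respect to $\{\mathcal F_k\}$, the process $\{Z_k\}$ is a Markov chain with kernel $P$ and invariant law $\pi$. For all $k$, all states $z$, all measurable sets $E$ and all $x$,
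\[
|P^k(z,E)-\pi(E)|\le2^{-\lfloor k/\tmix\rfloor},\qquad\int g(x,z')\,\pi(dz')=\nabla f(x).
\]
\end{assumption}

\begin{assumption}\label{as:abc}
Each $g(\cdot,z)$ is $L_g$-Lipschitz, and
\[
\norm{g(x,z)}^2\le A\norm{\nabla f(x)}^2+B(f(x)-f^\star)+\sigma^2,
\]
where $\sigma>0$. Almost surely, $\norm{G_k}^2$ obeys the same bound with $x=x_k$.
\end{assumption}

A method may use the constants in these assumptions and a bound $\bar\Delta\ge f(0)-f^\star$.

\section{Results}\label{sec:results}
The exponents $\gup$ and $\glo$ are those in \eqref{eq:table}. We begin with the upper bound.

\begin{theorem}\label{thm:upper}
For every $d$ and $\delta\in(0,1)$ there is a method with the following property. Under Assumptions \ref{as:f}--\ref{as:abc}, with probability at least $1-\delta$,
\[
\Delta_k\le C\Big(\tmix+\kappa^{\gup}\log^5(e\kappa)\Big)\frac{\sigma^2}{\mu k}\,\log\frac{\log k}{\delta}\qquad\forall k\ge k_0.
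\]
Here $k_0$ is bounded by a polynomial in $\tmix$, $\kappa$, $L_g/\mu$, $A$, $B/\mu$, $\mu\bar\Delta/\sigma^2$ and $\log(1/\delta)$.
\end{theorem}

The lower bound uses only \emph{additive} noise:
\begin{equation}\label{eq:additive}
G_k=\nabla f(x_k)+Z_k,\qquad\norm{Z_k}\le\sigma/2.
\end{equation}
Such samples satisfy Assumptions \ref{as:mart} and \ref{as:abc} with $M_k=0$, $L_g=L$, $A=2$ and $B=0$. The following is our main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,q>0$ for which the following holds. Fix $d$, $L\ge\mu$, $\sigma$, $\tmix$ and $k\ge\tmix$, and put
\[
\varepsilon_k=c\Big(\tmix+\frac{\kappa^{\glo}}{\log^q(e\kappa)}\Big)\frac{\sigma^2}{\mu k}.
\]
For every method there is an instance of the form \eqref{eq:additive} that satisfies Assumptions \ref{as:f}--\ref{as:abc}, has $f(0)-f^\star\le8\varepsilon_k$, and gives
\[
\Pp(\Delta_k\ge\varepsilon_k)\ge1/3.
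\]
The term involving $\kappa$ is obtained with i.i.d.\ noise.
\end{theorem}

The initial gap of the hard instance tends to zero with $k$, so the instance respects any given $\bar\Delta$ once $k$ is large. Hence the two theorems match up to logarithms for $d\le3$ and for $d\ge13$. In particular, no choice of stepsizes, momentum or averaging can replace $\kappa$ in \eqref{eq:kar} by a function of $d$.

\section{Proof Outline}\label{sec:outline}

\subsection{The upper bound}
The method halves the gap repeatedly. In each stage it estimates the gradient at a single anchor $\bar x$, and only this estimate pays for the mixing time at leading order. All other measurements are differences.

A \emph{probe of length $n$} at $y$ consists of $n$ consecutive queries. For each one we draw a fair sign $\xi_k$, and we query $y$ if $\xi_k=1$ and $\bar x$ otherwise.

\begin{lemma}\label{lem:probe}
Suppose that $G_k$ and $g(\cdot,z)$ have norm at most $\bar\sigma$ at the points $y$ and $\bar x$. Then
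\[
\frac2n\sum_k\xi_kG_k=\nabla f(y)-\nabla f(\bar x)+\frac1n\sum_kD_k+b,
\]
where the $D_k$ are martingale differences with $\norm{D_k}\le4\bar\sigma$. With conditional probability at least $1-\delta$, the remainder satisfies
\[
\norm b\le CL_g\norm{y-\bar x}\sqrt{\tmix\log(2/\delta)/n}.
\]
\end{lemma}

The remainder shrinks with $\norm{y-\bar x}$, so it affects only the burn-in. For $d\ge5$ we run gradient descent with these probes.

For $d\le4$ we shrink a box around a nearly stationary point. This requires the values of $f$ on $(d-1)$-dimensional slices, which we obtain by integrating noisy gradients along the edges of a grid. The variance is governed by the effective resistance of the grid. Refining the grid costs only logarithms when the slice has dimension at most two, which explains the threshold $d=3$.

Below, $\poly$ denotes any quantity bounded by a fixed polynomial in $\tmix$, $\kappa$, $L_g/\mu$, $A$ and $B/\mu$.

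\begin{lemma}\label{lem:halve}
Given $\bar x$ with $f(\bar x)-f^\star\le\Delta$, one can find a point with gap at most $\Delta/2$, with conditional probability at least $1-\delta$. The number of queries is deterministic and at most
\[
C\Big[\big(\tmix+\kappa^{\gup}\log^5(e\kappa)\big)\frac{\sigma^2}{\mu\Delta}+\poly\Big]\log\frac2\delta.
\]
\end{lemma}

\subsection{The lower bound}
Write $x=(t,y)\in\R\times\R^m$ with $m=d-1$. Our objectives are determined by finitely many independent random variables. One of them, denoted by $\mathbf e$, is called the \emph{exit}. A \emph{cut} $s$ is a subset of the variables that omits $\mathbf e$. Let $\E_s$ denote expectation conditional on the variables in $s$, and let $\Var_sX=\E_s\norm{X-\E_sX}^2$.

\begin{definition}
A random function $f$ has \emph{visibility} at most $V$ on an interval $I$ if there are a finite nonempty list $\mathcal S$ of cuts and deterministic functions $\omega_s$ such that, for all $t\in I$ and all $y$,
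\[
\Var_s\nabla f(t,y)\le\omega_s(t)\quad(s\in\mathcal S),\qquad\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\omega_s(t)\le V.
\]
A \emph{target} is a set $\mathcal T(\mathbf e)\subset\R^d$ with $\Pp(x\in\mathcal T(\mathbf e))\le1/3$ for every fixed $x$.
\end{definition}

One may think of a cut as revealing a hidden path up to some point. Small visibility means that each query is informative about the remaining path for only a few cuts. A method with few queries must then neglect some cut, and it cannot get past that cut.

\begin{lemma}\label{lem:info}
For $d\le13$ there is a centered i.i.d.\ noise of the form \eqref{eq:additive} with the following property. If $f$ has visibility at most $V$ on $\R$, $\mathcal T(\mathbf e)$ is a target, and $k\le c\sigma^2/V$, then every method satisfies $\Pp(\hat x_k\in\mathcal T(\mathbf e))\le2/3$.
\end{lemma}

Our landscape rises like $t$, except in a narrow valley whose floor falls like $-t$. A single valley is not hard, because a deep valley has steep walls that are easy to detect through the noise.

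We therefore interrupt the valley with wide chambers. The floor of each chamber rises again and contains a smaller copy of the whole construction. The deep valley resumes at the hidden exit of that copy. In dimension $13$ a chamber can be wide enough to conceal its exit and still narrow enough to be concealed itself.

\begin{lemma}\label{lem:hard}
There is an absolute constant $q_0$ for which the following holds. Let $4\le d\le13$, $K\ge C$ and $\Lambda=\log^{q_0}K$. There are a random function $f$ on $\R^d$ and a target such that:
\begin{enumerate}
\item[(a)] $f^\star=0$ and $f(0)\le2K$, and $f$ is $\Lambda$-smooth and $(\Lambda^2K)^{-1}$-P\L;
\item[(b)] outside the target, $f\ge K/4$ and $\norm{\nabla f}\ge1/\Lambda$;
\item[(c)] $f$ has visibility at most $\Lambda K^{-\glo}$ on $\R$.
\end{enumerate}
\end{lemma}

Rescaling this function and applying Lemma~\ref{lem:info} gives the term involving $\kappa$ in Theorem~\ref{thm:lower}.

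\section{Applications}\label{sec:apps}

\subsection{Stationary Points in a Fixed Dimension}
For a general smooth function, the noise term in the complexity of SGD is $L\Delta\sigma^2/\epsilon^4$. This is optimal when the dimension may grow polynomially in $1/\epsilon$ \cite{arjevani}. Our construction removes the need for a growing dimension.

\begin{corollary}\label{cor:stat}
Let $d\ge13$ and $L\Delta/\epsilon^2\ge C$. Suppose that a method finds a point with $\norm{\nabla f}\le\epsilon$, with probability greater than $2/3$, for every $L$-smooth $f$ with $f(0)-f^\star\le\Delta$ and every centered i.i.d.\ noise \eqref{eq:additive}. Then its number of queries is at least
\[
\frac{c\,L\Delta\sigma^2}{\epsilon^4\log^q(L\Delta/\epsilon^2)}.
\]
\end{corollary}

It is essential that exact function values are unavailable. In a fixed dimension they would give the gradient by finite differences.

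\subsection{Token Algorithms for Decentralized Learning}
Let $f=\sum_i\pi_if_i$ satisfy Assumption~\ref{as:f}, where node $i$ holds an $L_g$-smooth loss $f_i$. A token follows a chain with invariant law $\pi$ and mixing time $\tmix$, and it receives one local gradient per visit \cite{even,kar}. Suppose that $\norm{\nabla f_i(x^\star)}\le\sigma_\star$ for all nodes $i$ and all minimizers $x^\star$, where $\sigma_\star>0$.

\begin{corollary}\label{cor:token}
There is a token algorithm that stores nothing at the nodes and satisfies the bound of Theorem~\ref{thm:upper} with $\sigma^2=2\sigma_\star^2$.
\end{corollary}

Thus, on a network with $\tmix\ge\kappa\log^5(e\kappa)$, the condition number disappears from the leading term.

\section{Conclusion}\label{sec:conclusion}
The cost of replacing strong convexity by the P\L\ condition is at most polylogarithmic up to dimension three. It is a power of $\kappa$ from dimension four, and essentially $\kappa$ from dimension thirteen. Lipschitz Markovian noise adds the mixing time to this cost.

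The exact exponents for $4\le d\le12$ remain open. Our lower bounds in that range use one level of nesting and have not been optimized. Our methods also need to know the problem constants and have a long burn-in, and it would be useful to remove these limitations.

\appendix

\section{Proofs required for Theorem~\ref{thm:upper}}
We use the Azuma--Hoeffding inequality in Euclidean space \cite[Theorem 3.5]{pinelis}. It states that martingale differences with $\norm{D_i}\le a_i$ satisfy
\[
\Pp\Big(\Big\Vert\sum_iD_i\Big\Vert\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ia_i^2}\Big).
\]

\subsection{Proof of Lemma~\ref{lem:probe}}
Let $u$ be a vector-valued function with $\norm u\le U$, and put $S_n=\sum_{k<n}(u(Z_k)-\pi u)$. The solution $\hat u=\sum_{j\ge0}(P^ju-\pi u)$ of the Poisson equation has norm at most $4\tmix U$. The process $S_n+\hat u(Z_n)$ is a martingale, and it changes by at most $10\tmix U$ over any $\tmix$ or fewer steps. Apply Azuma--Hoeffding to blocks of this length. From any initial state, with probability at least $1-\delta$,
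\begin{equation}\label{eq:mc}
\norm{S_n}\le CU\sqrt{n\,\tmix\log(2/\delta)}.
\end{equation}
For $n<\tmix$ this bound is trivial.

Now take $u(z)=g(y,z)-g(\bar x,z)$, so that $U=L_g\norm{y-\bar x}$ is admissible. Given $Z_k$ and the history before $\xi_k$ is drawn, the mean of $2\xi_kG_k$ is $u(Z_k)$. Set $D_k=2\xi_kG_k-u(Z_k)$ and apply \eqref{eq:mc}. \qed

\subsection{Proof of Lemma~\ref{lem:halve}}
Put $\epsilon=\sqrt{\mu\Delta}$ and $D=20\sqrt\kappa\,\epsilon/\mu$. All queries will be within distance $D$ of $\bar x$. If the procedure asks for another point, it declares failure and spends its remaining queries at $\bar x$.

On this ball $f-f^\star\le2\Delta+LD^2\le402\kappa^2\Delta$. Since $\norm{\nabla f}^2\le2L(f-f^\star)$, we may take $\bar\sigma^2=\sigma^2+402(2AL+B)\kappa^2\Delta$. Then
\begin{equation}\label{eq:ratios}
\frac{\bar\sigma^2}{\epsilon^2}\le\frac{\sigma^2}{\mu\Delta}+\poly,\qquad\frac{\tmix L_g^2D^2}{\epsilon^2}\le\poly.
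\end{equation}

\paragraph{The anchor.} Let $\hat g$ be the average of $\lceil C\tmix\bar\sigma^2\epsilon^{-2}\log(2/\delta)\rceil$ samples at $\bar x$. Apply \eqref{eq:mc} to their Markovian part and Azuma--Hoeffding to the rest. With probability at least $1-\delta/2$, we get $\norm{\hat g-\nabla f(\bar x)}\le\epsilon/8$. Assume this from now on, and define
\[
h(y)=f(y)+\langle\hat g-\nabla f(\bar x),\,y-\bar x\rangle.
\]
Adding $\hat g$ to the output of a probe at $y$ gives $\nabla h(y)$, up to the errors in Lemma~\ref{lem:probe}.

\paragraph{The case $d\ge5$.} Take $\lceil2\kappa\rceil$ gradient steps of size $1/L$ from $\bar x$. At each step use a probe of length
\[
\big\lceil C(\bar\sigma^2+\tmix L_g^2D^2)\epsilon^{-2}\log(2\kappa/\delta)\big\rceil.
\]
With probability at least $1-\delta/2$, every estimate is within $\epsilon/2$ of $\nabla f$. Smoothness and \eqref{eq:pl} then give, for consecutive iterates $y$ and $y^+$,
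\[
f(y^+)-f^\star\le f(y)-f^\star-\frac{\norm{\nabla f(y)}^2}{2L}+\frac{\epsilon^2}{8L}\le\Big(1-\frac1\kappa\Big)(f(y)-f^\star)+\frac\Delta{8\kappa}.
\]
The gap stays at most $\Delta$, so each step has length at most $2\sqrt\kappa\,\epsilon/L$ and the iterates stay in the ball. The final gap is at most $(e^{-2}+1/8)\Delta\le\Delta/2$. The query count follows from \eqref{eq:ratios}.

\paragraph{The case $d\le4$: trapping.} We run $J=\lceil C\log(e\kappa)\rceil$ rounds. Put $\eta=\epsilon/(28J)$ and $\epsilon_j=\epsilon/4+7\eta j$. After $j$ rounds we hold a box $Q$ and a point $x\in Q$ such that
\begin{equation}\label{eq:trap}
h(y)+\epsilon_j\norm{y-x}>h(x)\qquad\forall y\in\partial Q.
\end{equation}
Initially $x=\bar x$, and $Q$ is the cube of half-side $9\epsilon/\mu$ centered at $\bar x$. Then \eqref{eq:trap} holds, because $h(y)-h(\bar x)\ge-\Delta-\frac\epsilon8\norm{y-\bar x}$.

Let $r$ be the length of the longest side of $Q$. Let $E_1$ and $E_2$ be the slices perpendicular to that side at one third and two thirds of its length. We show below how to compute a continuous function $\hat h$ with
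\begin{equation}\label{eq:slice}
0\le\hat h(y)-(h(y)-h(x))\le\eta r\qquad\forall y\in E_1\cup E_2.
\end{equation}
Minimize $\hat h(y)+\epsilon_j\norm{y-x}$ over the two slices. If the minimum is negative, let $x'$ be a minimizer. Otherwise let $x'=x$. In both cases
\[
h(x')+\epsilon_j\norm{x'-x}\le\min\Big\{h(x),\ \min_{y\in E_1\cup E_2}\big(h(y)+\epsilon_j\norm{y-x}\big)+\eta r\Big\}.
\]
By the triangle inequality, \eqref{eq:trap} remains true with $x'$ in place of $x$. For the same reason, $h(y)+\epsilon_j\norm{y-x'}\ge h(x')-\eta r$ on both slices.

Discard the outer third of $Q$ that is farther from $x'$. The new face is at distance at least $r/6$ from $x'$. Hence \eqref{eq:trap} holds for $x'$ and the new box, with $\epsilon_{j+1}$.

After $J$ rounds the diameter of $Q$ is at most $\epsilon/(4L)$. By \eqref{eq:trap}, the function $h+\epsilon_J\norm{\cdot-x}$ attains its minimum over $Q$ at an interior point. At that point $\norm{\nabla h}\le\epsilon_J=\epsilon/2$. Therefore
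\[
\norm{\nabla f(x)}\le\epsilon/2+\epsilon/4+\epsilon/8\le\epsilon,
\]
and \eqref{eq:pl} gives $f(x)-f^\star\le\Delta/2$.

\paragraph{The case $d\le4$: estimating a slice.} To obtain \eqref{eq:slice}, it suffices to estimate $h-h(x)$ within $\eta r/2$ and then add $\eta r/2$.

Let $m=d-1$. Divide every side of the slice into $\nu=\lceil C\sqrt{\kappa J}\rceil$ equal parts. Multilinear interpolation of $h$ on this grid has error at most $\frac32L(r/\nu)^2$. This is at most $\eta r/4$, because $r\le18\epsilon/\mu$. It remains to estimate $h(v)-h(x)$ within $\eta r/4$ at every vertex $v$.

Fix a corner $o$ of the grid. Join $o$ to a uniformly random vertex, and that vertex to $v$, by monotone lattice paths that stay within bounded lattice distance of the straight segments. Let $\theta^v_a$ be the expected signed number of crossings of the edge $a$. Then $|\theta_a^v|\le2$ and
\[
h(v)-h(o)=\sum_a\theta^v_a\,dh(a),
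\]
where $dh(a)$ is the increment of $h$ along $a$. An edge at lattice distance $i$ from the fixed end of one of the two paths lies on that path with probability at most $C(1+i)^{1-m}$. There are at most $C(1+i)^{m-1}$ such edges. Consequently
\[
\sum_a(\theta^v_a)^2\le C\mathcal R,\qquad\mathcal R=\nu,\ \log(e\nu),\ 1\quad\text{for }m=1,2,3\text{, respectively}.
\]

We estimate the increment of $h$ along each edge, and along the segment $[x,o]$, by a Riemann sum of probes. For $m=0$ only this last segment is needed. Let $N_E\le C\nu^m$ be the total number of segments, and put $\eta'=\eta/(32N_E)$ and $\mathcal L=\log(2\kappa/\delta)$.

Use $\lceil4LD/\eta'\rceil$ equally spaced probes on each segment. This number is polynomial in $\kappa$. Give each probe length at least $\poly\cdot\mathcal L$, so that all remainders in Lemma~\ref{lem:probe}, over all rounds, are at most $\eta'/2$ with probability at least $1-\delta/4$. The quadrature error and the remainders then contribute at most $\eta'$ times the length of a segment. Their total contribution at $v$ is at most $2N_E\eta'r=\eta r/16$.

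Suppose that each edge receives $n_1$ queries in all and that $[x,o]$ receives $n_2$, divided equally among the probes. The remaining error at $v$ is a martingale whose squared increment bounds sum to at most
\[
C\bar\sigma^2r^2\Big(\frac{\mathcal R}{\nu^2n_1}+\frac1{n_2}\Big).
\]
Take $n_1\ge C\bar\sigma^2\mathcal R\mathcal L/(\eta\nu)^2$ and $n_2\ge C\bar\sigma^2\mathcal L/\eta^2$. With probability at least $1-\delta/4$, this error is at most $\eta r/8$ at all vertices in all rounds. The total number of queries is at most
\[
\Big[CJ^3(1+\nu^{m-2}\mathcal R)\frac{\bar\sigma^2}{\epsilon^2}+\poly\Big]\mathcal L,
\]
with the term in $\mathcal R$ absent for $m=0$. Finally, $\nu^{m-2}\mathcal R\le CJ$ for $m\le2$, and $\nu^{m-2}\mathcal R\le C\sqrt{\kappa J}$ for $m=3$. The lemma follows from \eqref{eq:ratios}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
In stage $j=1,2,\ldots$, apply Lemma~\ref{lem:halve} with $\Delta=2^{1-j}\bar\Delta$ and failure probability $\delta/(2j^2)$. Always report the output of the last completed stage. With probability at least $1-\delta$, all stages succeed.

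Put $W=(\tmix+\kappa^{\gup}\log^5(e\kappa))\sigma^2/\mu$. If stage $j$ is in progress at time $k$, then
\[
\Delta_k\le2^{1-j}\bar\Delta,\qquad k\le C\big(2^jW/\bar\Delta+j\,\poly\big)\log(2j/\delta).
\]
If $j>2\log_2k$, the first inequality gives $\Delta_k\le2W/k$ for $k\ge\bar\Delta/W$. Otherwise, for $k\ge k_0$, the term containing $\poly$ contributes at most $k/2$ to the second inequality. Then $2^{-j}\bar\Delta\le CW\log(2j/\delta)/k$, which is the claim. \qed

\section{Proofs required for Theorem~\ref{thm:lower}}

\subsection{Proof of Lemma~\ref{lem:info}}
Let $a=\sigma/(2\sqrt d)$. Give the noise the density
\[
\varrho(z)=\prod_{i=1}^da^{-1}\cos^2\frac{\pi z_i}{2a}\qquad\text{on }[-a,a]^d.
\]
Its square root is Lipschitz on $\R^d$, and $\int\langle v,\nabla\sqrt\varrho\rangle^2=\pi^2\norm v^2/(4a^2)$. Hence the Hellinger affinity of two translates satisfies
\begin{equation}\label{eq:aff}
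\int\sqrt{\varrho(z)\varrho(z-v)}\,dz=1-\tfrac12\big\Vert\sqrt\varrho-\sqrt{\varrho(\cdot-v)}\big\Vert_{L^2}^2\ge1-65\norm v^2/\sigma^2.
\end{equation}
Fix $\beta$ by $\sqrt{130\beta}=1/9$, put $\alpha=\beta/9$, and suppose that $kV\le\alpha\sigma^2/9$. By conditioning on its randomness, we may assume that the method is deterministic.

Let $\Pp$ be the joint law of the objective and the observations. Averaging over $\mathcal S$ gives a cut $s$ with $\E\sum_{i<k}\omega_s(t_i)\le kV$, where $t_i$ is the first coordinate of $x_i$. Put $v_s=\E_s\nabla f$. Let $\Q$ be the law under which the objective is drawn as before, but the method observes $v_s(x_i)+Z_i$. Define
\begin{align*}
\tau_1&=\min\Big\{j<k:\sum_{i\le j}\omega_s(t_i)>\alpha\sigma^2\Big\},\\
\tau_2&=\min\Big\{j<k:\sum_{i\le j}\norm{\nabla f(x_i)-v_s(x_i)}^2>\beta\sigma^2\Big\},
\end{align*}
with $\min\emptyset=\infty$. Markov's inequality gives $\Pp(\tau_1<\infty)\le1/9$.

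Under $\Q$, the observations are independent of the variables outside $s$. Therefore $\Q(\hat x_k\in\mathcal T(\mathbf e))\le1/3$, and
\[
\Q(\tau_2<\tau_1)\le\frac1{\beta\sigma^2}\,\E_\Q\sum_{i<\min(\tau_1,k)}\omega_s(t_i)\le\frac19.
\]
So the event
\[
\mathcal E=\{\tau_2<\tau_1\}\cup\{\tau_2=\infty,\ \hat x_k\in\mathcal T(\mathbf e)\}
\]
has $\Q(\mathcal E)\le4/9$.

Now fix all variables of the objective, and stop the observations just before query $\tau_2$ is answered. The event $\mathcal E$ is determined by the stopped observations. Along every history, the squared shifts between the two observation laws sum to at most $\beta\sigma^2$.

We claim that, from a history with unused budget $b\sigma^2$, the laws of the remaining stopped observations have affinity at least $1-65b$. This follows by backward induction from \eqref{eq:aff} and the inequality $(1-u)(1-u')\ge1-u-u'$. The two stopped laws are thus within $\sqrt{130\beta}=1/9$ in total variation. We conclude that
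\[
\Pp(\hat x_k\in\mathcal T(\mathbf e))\le\Pp(\tau_1<\infty)+\Pp(\mathcal E)\le\tfrac19+\tfrac49+\tfrac19=\tfrac23.
\]
\qed

\subsection{Tubes and mazes}
From now on $3\le m\le12$. Let $\lambda(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define
\[
\phi(y)=1-\lambda(\norm y-1),\qquad p(t)=\int_{-\infty}^t\lambda(s+\tfrac12)\,ds,\qquad\psi(y)=\sqrt{1+\norm y^2}.
\]
The bump $\phi$ equals $1$ for $\norm y\le1$ and $0$ for $\norm y\ge2$. It satisfies
\begin{equation}\label{eq:bump}
\norm{\nabla\phi}\ge\sqrt{\min(\phi,1-\phi)}.
\end{equation}
The function $p$ equals $\max(t,0)$ for $|t|\ge\frac12$, and $0\le p'\le1$. Bounds on second derivatives are meant almost everywhere.

The \emph{tube} with center $\gamma(t)$ and width $v(t)$ is the function
\[
H(t,y)=t-2t\,\phi\big((y-\gamma(t))/v(t)\big).
\]

\begin{lemma}\label{lem:tube}
Suppose that $t\ge1$, $c\sqrt t\le v\le Ct$, $\norm{\gamma'}+|v'|\le C$ and $\norm{\gamma''}+|v''|\le C/v$. Then the tube satisfies $c\le\norm{\nabla H}\le Ct/v$ and $\norm{\nabla^2H}\le C$.
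\end{lemma}
\begin{proof}
Put $z=(y-\gamma)/v$. For $\norm z>2$ we have $H=t$. For $\norm z\le2$, the first and second derivatives of $z$ are $O(1/v)$ and $O(1/v^2)$. This gives the upper bounds.

The derivative of $H$ along the bounded vector $(1,\gamma'+v'z)$ is $1-2\phi(z)$. If its absolute value is less than $1/2$, then \eqref{eq:bump} gives $\norm{\nabla_yH}\ge t/v\ge c$.
\end{proof}

To \emph{move} the center or the width during an interval means to interpolate between two values with $\lambda$, rescaled to that interval. The derivative conditions in Lemma~\ref{lem:tube} hold whenever the change and the width are at most $C$ times the length of the interval.

To \emph{open} a tube to width $w\ge4$ means to use center $0$ and width
\[
v(t)=w-(w-1)\big(1-p(t-2)/w\big)_+^2.
\]
This width equals $1$ for $t\le3/2$ and $w$ for $t\ge w+2$. For $t\ge1$ it is comparable to $\min(t,w)$ and satisfies the derivative conditions.

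\begin{definition}
Let $\sqrt T\le w\le\ell\le T/4$. A \emph{maze} of size $(T,\ell,w)$ with parameters $(\Gamma,S,V)$, where $\Gamma\ge1$, is a random $C^1$ function $H$ with the following properties. Its exit $\mathbf e$ is uniform on the ball of radius $\ell$ in $\R^m$.
\begin{enumerate}
\item[(M1)] For $t\le1$, $H=2p(t)(1-\phi(y))-t$. For $t\ge1$, we have $|H|\le t$, and $H=t$ if $\norm y\ge3\ell$. For $t\ge T$, $H$ is the tube with center $\mathbf e$ and width $w$.
\item[(M2)] On $\{t\le T\}$, the gradient of $H$ is $\Gamma$-Lipschitz and has norm at most $S$. On $\{1\le t\le T\}$, it has norm at least $1/\Gamma$.
\item[(M3)] $H$ has visibility at most $V$ on $(-\infty,T]$.
\end{enumerate}
\end{definition}

A \emph{basic maze} opens a tube to width $w$ during $[1,T/2]$, and then moves its center to $\mathbf e$ during $[T/2,T]$. By Lemma~\ref{lem:tube}, with the empty cut as the only cut, it has parameters
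\begin{equation}\label{eq:basic}
\Gamma\le C,\qquad S\le CT/w,\qquad V\le CT^2/w^2.
\end{equation}

\subsection{Nesting mazes}

\begin{lemma}\label{lem:nest}
Suppose that there is a maze of size $(T,\ell,w)$ with parameters $(\Gamma,S,V)$. Let $\sqrt K\le\ell$ and $\max(T,K^{2/3})\le R\le K/12$. Then there is a maze of size $(K,R,\sqrt K)$ with parameters $\Gamma'\le C\Gamma$, $S'\le S+C\sqrt K$ and
\begin{equation}\label{eq:nest}
V'\le C\,\frac RK\Big(V+\frac{T^2w^{m-2}+K^{1+m/2}}{\ell^m}\Big)+C\Big(S^2+\frac{K^2}{\ell^2}\Big)\Big(\frac\ell R\Big)^m.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $n=\lfloor K/(6R)\rfloor-1$, so that $n\ge K/(18R)$, and let $t_i=6Ri$. Draw independent copies $H_1,\ldots,H_n$ of the given maze, with exits $\mathbf e_i$. In each copy, move the width of the exit tube from $w$ to $\sqrt K$ during $[T,2T]$. Independently, draw $a_1,\ldots,a_{n+1}$ uniformly from the ball of radius $R$. The new exit is $a_{n+1}$.

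For $t\le1$, define $H'$ by (M1). Open a tube to width $\sqrt K$ during $[1,R]$, and move its center to $a_1$ during $[R,4R]$.

Stage $i\le n$ occupies the range $u=t-t_i\in[-2R,4R]$. In this stage write
\[
z=y-a_i,\qquad\chi=\phi\big(z/(3\ell)\big),\qquad\varphi=\phi\big((z-\mathbf e_i)/\sqrt K\big).
\]
Note that $\chi=1$ on the support of $\varphi$. Let $\beta=c/\Gamma$ with $c$ small. The stage has four phases.
\begin{enumerate}
\item[(i)] For $u\in[-2R,-R]$, $H'$ is a tube with center $a_i$. Its width moves from $\sqrt K$ to $3\ell$.
\item[(ii)] For $u\in[-R,2R]$, $H'$ is the chamber
\[
H'=t-\chi\cdot\big(2t_i+u-H_i(u,z)-\beta\,\phi(2u/R)\,\psi(z)\big).
\]
\item[(iii)] For $u\in[2R,3R]$, the chamber closes. With $\zeta=\lambda(u/R-2)$,
\[
H'=t-2t_i(1-\zeta)\chi-2(u+t_i\zeta)\varphi.
\]
\item[(iv)] For $u\in[3R,4R]$, $H'$ is a tube of width $\sqrt K$. Its center moves from $a_i+\mathbf e_i$ to $a_{i+1}$.
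\end{enumerate}
Stage $n$ ends before $t=K$, and the tube then continues with center $a_{n+1}$.

Values and first derivatives agree at all interfaces. For $t\ge1$, the function $H'-t$ vanishes when $\norm y\ge R+6\ell$, and $R+6\ell\le3R$. In phase (ii) we have $-u\le H_i\le|u|+1$, so the bracket lies in $[0,2t]$ on the support of $\chi$. Hence $|H'|\le t$ there. This bound is immediate in the other phases, so (M1) holds.

\textbf{Upper bounds in (M2).} Lemma~\ref{lem:tube} covers all tubes, including the exit tube of $H_i$ for $T\le u\le2R$.

We have $H_i(u,z)=2p(u)-u$ for $\norm z\ge3\ell$. So the function in phase (ii) can be written as
\begin{equation}\label{eq:split}
H'=t-2\big(t-p(u)\big)\chi+\big(H_i(u,z)-2p(u)+u\big)+\beta\,\chi\,\phi(2u/R)\,\psi(z).
\end{equation}
The second term has gradient $O(K/\ell)$ and Hessian $O(1)$, since $K\le\ell^2$. The last term has gradient and Hessian $O(\beta)$, since $\ell\le R$.

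In phase (iii) the amplitudes are $O(K)$, and all cutoffs vary on scales at least $\sqrt K$. So the gradient is $O(\sqrt K)$ and the Hessian is $O(1)$. Altogether, $\norm{\nabla H'}\le S+C\sqrt K$ and $\norm{\nabla^2H'}\le\Gamma+C$ for $t\le K$.

\textbf{Lower bound in (M2).} Only phases (ii) and (iii) need an argument.

In phase (ii) with $|u|\ge1$, first omit the last term of \eqref{eq:split}. For $u\le-1$, what remains is a tube of width $3\ell$. For $u\ge1$, it equals $H_i-t_i$ when $\norm z\le3\ell$, and it has $t$-derivative $1$ otherwise. Its gradient therefore has norm at least $c/\Gamma$. If the constant in $\beta$ is small enough, the omitted term changes this by at most half.

In phase (ii) with $|u|\le1$,
\[
H'=t-\chi\cdot\big(2t-2p(u)(1-\phi(z))-\beta\psi(z)\big).
\]
If $\norm z\le1$, then $\partial_tH'=-1$. If $\chi\le1/4$, then $\partial_tH'\ge1/2$. In the remaining case, note that $\chi$ and the bracket are both nonnegative and nonincreasing in $\norm z$. The radial derivative in $z$ is then at least $\chi\beta\norm z/\psi(z)\ge\beta/6$.

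In phase (iii),
\[
\partial_tH'=1-2\varphi+2t_i\zeta'(\chi-\varphi),\qquad0\le2t_i\zeta'\le3K/R.
\]
If $\varphi\le1/4$, this is at least $1/2$. If $1-\varphi\le R/(8K)$, it is at most $-1/2$. Otherwise $\nabla\chi=0$, and \eqref{eq:bump} gives
\[
\norm{\nabla_yH'}\ge\frac{4R}{\sqrt K}\sqrt{\frac R{8K}}\ge1,
\]
because $R\ge K^{2/3}$. This proves (M2).

\textbf{Visibility.} For each $i\le n$ and each cut $s$ of the given maze, define a cut $(i,s)$. It consists of $a_1,\ldots,a_i$, all variables of $H_1,\ldots,H_{i-1}$, and the variables of $H_i$ in $s$. It omits $\mathbf e_i$ and $a_{i+1},\ldots,a_{n+1}$.

We use one estimate repeatedly. Suppose that, at a given $t$, a term has gradient $O(D/v)$ and is supported within distance $O(v)$ of a random center. If that center has conditional density $O(r^{-m})$, then the mean squared gradient of the term at any fixed point is
\begin{equation}\label{eq:hit}
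O\big(D^2v^{m-2}/r^m\big).
\end{equation}
We now bound $\Var_{(i,s)}\nabla H'$ in four ranges of $t$.

\emph{Before stage $i$.} The cut determines $H'$, so the variance is zero.

\emph{Stage $i$, with $u\le T$.} Only $H_i$ is undetermined. By \eqref{eq:split}, the variance is at most $\omega_s(u)$.

\emph{Stage $i$, with $u>T$.} The cut determines $\chi$, so only the narrow tube is undetermined. Its center is a convex combination of the independent points $a_i+\mathbf e_i$ and $a_{i+1}$. One of the two weights is at least $1/2$, so the center has conditional density $O(\ell^{-m})$. For $u\le2T$ we may take $D=T$ and $v\le\max(w,\sqrt K)$ in \eqref{eq:hit}. Afterwards we may take $D=K$ and $v=\sqrt K$. The variance is therefore at most
\[
V_1=C\big(T^2w^{m-2}+K^{1+m/2}\big)/\ell^m.
\]

\emph{After stage $i$.} Here $H'-t$ is a sum of boundedly many terms, each with a center of conditional density $O(R^{-m})$. The term coming from a copy $H_j$, at local time at most $T$, has gradient at most $S+1$ and support radius $3\ell$. Every other term is covered by \eqref{eq:hit} with $D=K$ and $v\le3\ell$. The variance is therefore at most
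\[
V_2=C\big(S^2+K^2/\ell^2\big)(\ell/R)^m.
\]

Assign each interface to the earlier stage, so that every $t$ lies in at most one stage. Averaging over $(i,s)$ gives $V'\le(V+V_1)/n+V_2$, which is \eqref{eq:nest}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\paragraph{Mazes for $d=13$.} Let $m=12$ and $\rho=13/16$. We claim that, for every $K\ge K_*$, there is a maze of size $(K,K^\rho,\sqrt K)$ with
\[
\Gamma\le\log^{q_1}K,\qquad S\le C_1\sqrt K,\qquad V\le K^{-1}\log^{q_1}K.
\]
The absolute constants $C_1$, $K_*$ and $q_1$ are chosen large, in this order.

For $K\le K_*^{1/\rho}$ a basic maze suffices. For larger $K$, put $T=R=K^\rho$. By induction there is a maze of size $(T,K^{\rho^2},\sqrt T)$, and Lemma~\ref{lem:nest} applies to it. The relevant exponents are
\[
\rho+7-12\rho^2=-\tfrac{28}{256},\qquad2-2\rho^2<\rho,\qquad1+\rho-12(\rho-\rho^2)=-\tfrac4{256}.
\]
Thus \eqref{eq:nest} gives $KV'\le C(TV+C_1^2)$. Also $\Gamma'\le C\Gamma$ and $S'\le C_1\sqrt T+C\sqrt K\le C_1\sqrt K$. Since $\log T=\rho\log K$, the induction closes once $\rho^{-q_1}$ is large enough.

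\paragraph{Mazes for $4\le d\le12$.} Here
\[
\gamma:=\glo=\frac{(m-2)^2}{2m(m+1)}<\min\Big\{\frac13,\ \frac12-\frac1m\Big\}.
\]
Take a basic maze with $w=\ell=K^{1/2+1/m}$ and $T=4\ell$. By \eqref{eq:basic}, all its parameters are bounded by constants. For large $K$, Lemma~\ref{lem:nest} applies with $R=K^{1-\gamma}$. We have
\[
K^{1+m/2}=\ell^m,\qquad K^2\ell^{m-2}/R^m=K^{-\gamma}=R/K.
\]
So the resulting maze has $\Gamma\le C$, $S\le C\sqrt K$ and $V\le CK^{-\gamma}$.

In both cases we now have a maze $H$ of size $(K,R,\sqrt K)$, and
\begin{equation}\label{eq:exit}
K^{1+m/2}/R^m\le K^{-\glo}.
\end{equation}

\paragraph{Closing the valley.} For $t\ge K$, replace $H$ by $t-D(t)\varphi$, where $\varphi=\phi((y-\mathbf e)/\sqrt K)$ and
\[
D(t)=2\big(t-p(t-2K)\big)\big(1-\lambda(t/K-3)\big).
\]
This leaves the tube unchanged for $t\le2K-\frac12$. For $t\ge2K+\frac12$ we have $D'\le0$, so $\partial_tH\ge1$.

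For $|t-2K|\le\frac12$ we have $0\le D'\le2$ and $D\ge4K-1$. If $\varphi\le1/4$, then $\partial_tH\ge1/2$. If $1/4\le\varphi\le0.95$, then $\norm{\nabla_yH}\ge1$ by \eqref{eq:bump}. If $\varphi\ge0.95$, then $H\le-1.7K$.

Put $F=H+\beta\psi(y)$, with $\beta=c/\Gamma\le1/10$ and $c$ small. For $t\le1$, either $\norm y\le1$ and $\partial_tF=-1$, or the radial derivative in $y$ is at least $\beta/2$. Since $\psi\le K$ on the support of $\varphi$, we conclude that
\begin{equation}\label{eq:slope}
\norm{\nabla F}\ge c/\Gamma\qquad\text{wherever }F\ge-1.5K.
\end{equation}

For $\norm x\ge5K$ we have $F=2p(t)-t+\beta\psi(y)$. This function lies in $[0,2\norm x]$, and its radial derivative in $x$ is at least $\beta/2$. In this region, replace $F$ by $(1-\zeta)F+2\zeta\norm x$, where $\zeta=\lambda(\norm x/K-5)$. The radial derivative remains at least $\beta/2$, so \eqref{eq:slope} still holds.

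Now $F=2\norm x$ for $\norm x\ge6K$. On the remaining ball, $|F|\le CK$, $\norm{\nabla F}\le C\sqrt K$ and $\norm{\nabla^2F}\le C\Gamma$.

\paragraph{The objective.} Let $f=\Theta(F)$, where $\Theta$ vanishes on $(-\infty,-1.5K]$ and
\[
\Theta'(s)=\begin{cases}3+2s/K,&-1.5K\le s\le-K,\\ 1,&-K\le s\le2K,\\ s/(2K),&s\ge2K.\end{cases}
\]
Then $f^\star=0$ and $f(0)\le2K$. Integration gives $\Theta\le4K(\Theta')^2$, so \eqref{eq:slope} yields $\norm{\nabla f}^2\ge cf/(\Gamma^2K)$ everywhere. The function $\Theta'$ is $(2/K)$-Lipschitz, so the bounds on $F$ show that $f$ is $C\Gamma$-smooth. This proves (a), for $q_0$ large.

Let $\mathcal T(\mathbf e)=\{(t,y):\norm{y-\mathbf e}\le2\sqrt K\}$. This is a target for large $K$, because $(2\sqrt K/R)^m\to0$. Outside it $F\ge-K$. Since $\Theta(-K)=K/4$ and $\Theta'\ge1$ on $[-K,\infty)$, part (b) follows from \eqref{eq:slope}.

For (c), use the cuts of the maze. When $t\le K$, the function $f$ is random only for $t\ge1$ and $\norm y\le3R$. There $F\in[-K,2K]$, so $\nabla f=\nabla H+\beta\nabla\psi$ and the conditional variances are those of the maze.

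When $t>K$, the gradient of $f$ differs from a deterministic field only on $\mathcal T(\mathbf e)$, and there by $O(\sqrt K)$. Every cut omits $\mathbf e$, so the variance is at most $CK^{1+m/2}/R^m$. Together with \eqref{eq:exit}, this proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to treat each of the two terms separately. An instance extends to any higher dimension: add $\frac\mu2\norm{x'}^2$ in the new coordinates $x'$, with no noise there.

\paragraph{The term $\tmix$.} This is the standard two-point argument in dimension one. Let $f_\pm(x)=\frac\mu2(x\mp r)^2$. The chain starts from the density $\varrho$ in \eqref{eq:aff}. At each step it is redrawn from $\varrho$ with probability $1/\tmix$, and otherwise it stays where it is. Assumption~\ref{as:markov} holds.

Given the redrawing times, the observations are determined by $N$ independent samples from $\varrho$, shifted by $\mp\mu r$. Moreover $\E N\le2k/\tmix$. By \eqref{eq:aff}, the two observation laws are within $C\mu r\sqrt{k/\tmix}/\sigma$ in total variation. This is at most $1/3$ whenever $\mu r^2\le c\,\tmix\sigma^2/(\mu k)$.

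No point has gap less than $\mu r^2/2$ for both objectives. So for one of them $\Pp(\Delta_k\ge\mu r^2/2)\ge1/3$. Its initial gap is $\mu r^2/2$.

\paragraph{The term involving $\kappa$.} If $d\le3$, or if $\kappa$ is below a large constant, this term is absorbed by the first. So let $4\le d\le13$, and apply Lemma~\ref{lem:hard} with $K=\kappa/\log^{3q_0}\kappa$. Then $\Lambda^3K\le\kappa$. Define
\begin{equation}\label{eq:scale}
f_{a,r}(x)=ar^2f(x/r).
\end{equation}
With $a=\mu\Lambda^2K$, this function is $\mu$-P\L\ and $L$-smooth. Its visibility is at most $a^2r^2\Lambda K^{-\glo}$. Put $\varepsilon=ar^2K/4$. The initial gap is at most $8\varepsilon$, and the gap outside the rescaled target is at least $\varepsilon$.

Lemma~\ref{lem:info} applies if $ka^2r^2\Lambda K^{-\glo}\le c\sigma^2$, that is, if
\[
\varepsilon\le\frac{cK^{\glo}}{4\Lambda^3}\cdot\frac{\sigma^2}{\mu k}.
\]
For such $\varepsilon$, some realization of the objective has $\Pp(\Delta_k\ge\varepsilon)\ge1/3$. Since $K^{\glo}/\Lambda^3\ge\kappa^{\glo}/\log^{6q_0}\kappa$, the theorem follows with $q=6q_0$. \qed

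\section{Proofs from Section~\ref{sec:apps} (Applications)}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
It suffices to take $d=13$. Put $X=L\Delta/\epsilon^2$, and use Lemma~\ref{lem:hard} with $K=X/(8\log^{3q_0}X)$. In \eqref{eq:scale}, choose $a=L/\Lambda$ and $ar=2\Lambda\epsilon$.

The resulting function is $L$-smooth. Its initial gap is at most $8\Lambda^3K\epsilon^2/L\le\Delta$. Its gradient has norm at least $2\epsilon$ outside the target, and its visibility is at most $4\Lambda^3\epsilon^2/K$. By Lemma~\ref{lem:info}, the method needs at least $c\sigma^2K/(\Lambda^3\epsilon^2)$ queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:token}]
The P\L\ condition implies $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ \cite{karimi}. Comparing $x$ with its nearest minimizer gives
\[
\norm{\nabla f_i(x)}^2\le2\sigma_\star^2+\frac{4L_g^2}\mu\,(f(x)-f^\star).
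\]
So Assumption~\ref{as:abc} holds with $A=0$, $B=4L_g^2/\mu$ and $\sigma^2=2\sigma_\star^2$. The token carries the state of the method in Theorem~\ref{thm:upper}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aldous} D. Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab., 11 (1983).
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program., 199 (2023).
\bibitem{barooah} P. Barooah and J. P. Hespanha, Estimation on graphs from relative measurements, IEEE Control Syst. Mag., 27 (2007).
\bibitem{bpp} I. Benjamini, R. Pemantle, and Y. Peres, Unpredictable paths and percolation, Ann. Probab., 26 (1998).
\bibitem{beznosikov} A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines, First order methods with Markovian noise: from acceleration to variational inequalities, NeurIPS, 2023.
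\bibitem{bubeck} S. Bubeck and D. Mikulincer, How to trap a gradient flow, COLT, 2020.
\bibitem{duchi} J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, Ergodic mirror descent, SIAM J. Optim., 22 (2012).
\bibitem{even} M. Even, Stochastic gradient descent under Markovian sampling schemes, ICML, 2023.
\bibitem{granichin} O. N. Granichin, Randomized algorithms for stochastic approximation under arbitrary disturbances, Autom. Remote Control, 63 (2002).
\bibitem{hollender} A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, COLT, 2023.
\bibitem{svrg} R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NeurIPS, 2013.
\bibitem{kar} A. Kar, S. Chandak, R. Singh, E. Moulines, S. Bhatnagar, and N. Bambos, High-probability bounds for SGD under the Polyak--\L ojasiewicz condition with Markovian noise, arXiv:2603.14514, 2026.
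\bibitem{karimi} H. Karimi, J. Nutini, and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition, ECML PKDD, 2016.
\bibitem{masiha} S. Masiha, N. Kiyavash, and P. Thiran, Sharp first-order lower bounds under $\alpha$-Polyak--\L ojasiewicz conditions, arXiv:2606.28278, 2026.
\bibitem{ou} W. Ou and X. Wang, Tight heavy-tailed complexity bounds for optimizing Polyak--\L ojasiewicz objectives, arXiv:2609.03990, 2026.
\bibitem{pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab., 22 (1994).
\bibitem{prokhorov} B. Prokhorov, S. Chebykin, A. Gasnikov, and A. Beznosikov, Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity, arXiv:2601.01160, 2026.
\bibitem{sarkar} D. Sarkar, A. Chakrabartty, and V. Aggarwal, High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence, arXiv:2606.26316, 2026.
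\bibitem{vavasis} S. A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim., 3 (1993).
\bibitem{yue} P. Yue, C. Fang, and Z. Lin, On the lower bound of minimizing Polyak--\L ojasiewicz functions, COLT, 2023.
\end{thebibliography}

\end{document}
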